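# Depth-Independent Compressibility of Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with analytic activations and low-dimensional input can be pruned to polylogarithmic width, but the known guarantee keeps every layer. We determine how the total number of neurons that must be kept grows with depth. Let $d$ be the input dimension, $\varepsilon$ the uniform error, and $K=\log(1/\varepsilon)$. Every norm-bounded analytic residual network with $L$ layers, of any width, can be pruned to $O(K^d\min\{L,K/\log K\})$ of its own neurons. Each retained neuron still computes its original function to accuracy $\varepsilon$, and the new weights are polylogarithmic in $1/\varepsilon$. For tanh networks we prove a matching lower bound for such prunings at every depth $L\ge2$. The upper bound comes from one forward pass of ridge regressions. The lower bound comes from a network whose complex poles lie on shrinking rings.

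## 1 Introduction

Trained residual networks tolerate the removal of many of their blocks (Men et al., 2024; Gromov et al., 2025), and an affine correction can replace part of what is lost (Bahri et al., 2026). For the removal of neurons within a layer there is now a strong theorem. Wang, Wang and Ziyin (2026) consider analytic multilayer perceptrons of fixed depth with $d$-dimensional input. They reduce each layer to $O(\log^d(1/\varepsilon))$ of its own neurons, with uniform error $\varepsilon$. Their argument works because all neurons of a layer lie close to a space of polynomials of that dimension.

That space is the same for every layer. Must one pay for it once per layer? Or can a network of arbitrary depth be pruned to a polylogarithmic number of neurons *in total*?

There are two obstacles to sharing neurons between layers. The first is causality: a neuron cannot be replaced by neurons that are computed after it. The second is feedback. Retained neurons receive approximate inputs, so their errors pass through the replacement coefficients into later retained neurons. For very deep networks, the layerwise estimate of this amplification is exponential in the number of neurons kept per layer.

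We show that the second obstacle can be removed and that the first has an exact price. Write $K=\log(1/\varepsilon)$. For tanh residual networks with $L\ge2$ layers and bounded total branch norm, the worst-case number of neurons that a pruning with polylogarithmic weights must keep is

$$
\Theta\!\left(K^d\,\min\Big\{L,\ \frac{K}{\log K}\Big\}\right).\tag{1}
$$

The constants depend on neither depth nor width. In words:

> *Each layer can require a fresh basis of neurons until the depth reaches about $K/\log K$. Further depth costs only a constant factor.*

Our contributions are:

- A depth-independent compression theorem (Theorem 5). It gives the upper bound in (1) for a broad class of analytic activations, with no condition relating the input radius to the radius of analyticity.
- A one-pass selection rule (Theorem 4) that controls the feedback of errors. It also prunes any feedforward architecture of bounded path norm to $O(K^{d+1})$ neurons with bounded weights (Theorem 6).
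- A matching lower bound (Theorem 7). It shows that $O(K^d)$ neurons do not suffice at large depth, even with weights as large as $\varepsilon^{-o(1)}$.

Section 2 defines the networks and the pruning problem, and Section 3 reviews earlier work. Section 4 explains the upper bound and Section 5 the lower bound. Section 6 discusses limitations and open questions. The appendices contain complete proofs.

## 2 Problem setup

Let $\Omega=[-1,1]^d$. A network has hidden neurons $j=1,\dots,n$ and any number of output units $j>n$. Hidden neuron $j$ lies in a layer $\ell(j)\in\{1,\dots,L\}$, where $\ell(j)$ is nondecreasing in $j$. Outputs lie in layer $L+1$, and layers may be empty. The network computes

$$
z_j(x)=w_j^\top x+b_j+\sum_{i:\,\ell(i)<\ell(j)}A_{ji}h_i(x),\qquad h_i=\sigma(z_i),\qquad F=(z_j)_{j>n}.\tag{2}
$$

We set $A_{ji}=0$ when $\ell(i)\ge\ell(j)$.

Equation (2) is the unrolled form of a residual network

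$$
X_0=W_0x,\qquad X_\ell=X_{\ell-1}+V_\ell\,\sigma(W_\ell X_{\ell-1}+b^{(\ell)}),\qquad F=W_{L+1}X_L+b^{(L+1)}.\tag{3}
$$

The block of $A$ from layer $\ell'$ to layer $\ell$ is $W_\ell V_{\ell'}$. Conversely, every network (2) has the form (3): give each unit one stream coordinate, in which $z_j-b_j$ accumulates.

**Pruning.** We call the given network the teacher. An *$(\varepsilon,\Lambda)$-pruning* is a network of the form (2) on a subset $S$ of the teacher's hidden neurons, together with all output units. Each unit keeps its layer and its input weights $w_j$. The biases and the weights $\tilde A_{ji}$ are recomputed, subject to

$$
|\tilde A_{ji}|\le\Lambda,\qquad \sup_{x\in\Omega}|\tilde z_j(x)-z_j(x)|\le\varepsilon\quad\text{for all }j\in S\text{ and all outputs }j.\tag{4}
$$

Its size is $|S|$. Thus a pruning preserves the output, and the neurons it keeps retain their functions. The construction of Wang, Wang and Ziyin (2026) has both properties, with $\Lambda=O(K^d)$. A pruning is itself a residual network with at most $|S|$ nonempty blocks.

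We make the following assumptions on the teacher.

**Assumption 1 (Analytic activation).** The function $\sigma:\mathbb R\to\mathbb R$ is 1-Lipschitz. It extends holomorphically to a strip $|\operatorname{Im}z|<\rho_\sigma$, on which $|\sigma''|\le M$.

This covers tanh, the logistic sigmoid and softplus. It covers GELU and SiLU after division by their Lipschitz constants.

**Assumption 2 (Input weights).** Every hidden neuron has $\|w_j\|_1\le B$.

**Assumption 3 (Total branch norm).** The numbers $\tau_\ell=\max_j\sum_{i:\,\ell(i)=\ell}|A_{ji}|$ satisfy $\sum_{\ell=1}^L\tau_\ell\le T$.

For (3), Assumptions 2 and 3 hold if $\|W_0\|\le B$, $\|W_\ell\|\le1$ for $\ell\ge1$, and $\sum_\ell\|V_\ell\|\le T$. Here the norm is the maximum absolute row sum. This includes branches scaled by $1/L$, with no regularity of the weights from one layer to the next. Biases are unrestricted.

We also use the path norms, defined for all units by

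$$
p_j=1+\sum_i|A_{ji}|\,p_i .\tag{5}
$$

These are $\ell_1$ path norms (Neyshabur et al., 2015) in which paths may start at any unit. Under Assumption 3, induction gives $p_j\le\prod_{\ell<\ell(j)}(1+\tau_\ell)\le e^T$. We write $P$ for an upper bound on all $p_j$, and take $P=e^T$ under Assumption 3.

## 3 Related works

**Polylogarithmic compression.** Wang, Luo, Poggio, Chuang and Ziyin (2026) compress permutation-symmetric models by moment matching. The closest work to ours is Wang, Wang and Ziyin (2026). They treat the depth as fixed and keep $O(K^d)$ neurons in each layer, so their total grows with $L$. They give entropy-based evidence for the exponent $d$ but prove no lower bound. We take from them the use of a polynomial space in the input variable. We also use their maximum-volume selection in the range $L\le K/\log K$.

**Approximation theory.** Known approximation bounds for very deep residual networks have Euler and Monte Carlo rates (E et al., 2022; Chizat, 2025). They do not require analyticity, and they lead to sizes polynomial in $1/\varepsilon$. If one discards the teacher's neurons and allows unrestricted weights, an analytic function can be rebuilt with $O(K^d)$ new neurons in one hidden layer (Mhaskar, 1996). Theorem 7 separates pruning from this kind of rebuilding.

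**Pruning by reconstruction.** Selecting neurons and refitting their outgoing weights is standard (Suzuki et al., 2020; Chee et al., 2022). So is fitting the *teacher's* activations from the *already pruned* ones, known as asymmetric reconstruction (Zhang et al., 2016; El Halabi et al., 2022). These methods select neurons separately for each layer. Our rule is an asymmetric reconstruction with one pool of neurons for all layers.

**Online selection.** Keeping a vector when earlier vectors represent it poorly is the rule of Engel et al. (2004). Cohen et al. (2016) bound online row sampling by a log-determinant argument, which we adapt. They also show that a logarithmic overhead is necessary for online spectral approximation. Greedy selection from perturbed vectors is studied by Binev et al. (2011). In our problem the perturbations are caused by the earlier deletions. Online lower bounds do not transfer to it, since a pruning may inspect the entire teacher and is tested only at the outputs and at the neurons it keeps.

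**Complex singularities.** The poles of tanh have been used to identify a network from its exact output (Fefferman, 1994; Vlačić and Bölcskei, 2021). Our lower bound uses them quantitatively, at finite accuracy.

## 4 Proof idea for pruning across layers

**Substitution.** Center the teacher's neurons by $g_j=h_j-h_j(0)$. For a retained neuron $s$, put $\tilde g_s=\sigma(\tilde z_s)-h_s(0)$. We assign to every hidden neuron $i$ a substitute

$$
\hat g_i=\sum_{s\in S:\ \ell(s)\le\ell(i)}c_{is}\,\tilde g_s .
$$

Retained neurons and outputs then compute

$$
\tilde z_j=z_j(0)+w_j^\top x+\sum_iA_{ji}\hat g_i .\tag{6}
$$

This defines a network of the form (2), with

$$
\tilde A_{js}=\sum_iA_{ji}c_{is},\qquad \tilde z_j-z_j=\sum_iA_{ji}(\hat g_i-g_i).\tag{7}
$$

**One space for all layers.** Bounded path norm makes all neurons holomorphic on a common neighborhood of $\Omega$. Put $\kappa=1+1/(2P)$. Lemma 10 provides a Hilbert norm $\|\cdot\|$ on a Sobolev space over $\Omega$, and constants $r_0\le1/2$, $G$ and $C$, with three properties.

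- **(H1)** $\sup_\Omega|f|\le\|f\|$.
- **(H2)** For every hidden $j$, $\|\sigma(z_j+e)-\sigma(z_j)\|\le\kappa\|e\|$ whenever $\|e\|\le r_0$.
- **(H3)** Every $g_j$ has $\|g_j\|\le G$. For $0<\delta\le1/2$, all $g_j$ lie within $\delta$ of one space $E_\delta$ of polynomials, with $\dim E_\delta\le C\log^d(1/\delta)$.

Choosing a basis of at most $D=\dim E_\delta$ neurons in each layer gives the error bound $\delta\prod_\ell(1+2D\tau_\ell)$. This suffices when $L\le K/\log K$. At larger depth the product can approach $e^{2DT}$, whereas $\delta$ is only of order $\exp(-cD^{1/d})$.

**Causal rank reduction.** We instead test each neuron against the functions that the pruned network actually computes. Given a penalty $\lambda>0$, a tolerance $\delta>0$ and the current set $S$, define

$$
|f|_{S,\delta}^2=\min_{c\in\mathbb R^S}\Big\{\delta^{-2}\Big\|f-\sum_{s\in S}c_s\tilde g_s\Big\|^2+\lambda^2\|c\|_2^2\Big\}.\tag{8}
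$$

> **Algorithm 1.** Fix $\lambda$, tolerances $0<\delta_1\le\dots\le\delta_n$, and thresholds $\mu_j\ge1$. Start with $S=\varnothing$. For $j=1,\dots,n$:
>
> 1. If $|g_j|_{S,\delta_j}\le\mu_j$, delete neuron $j$. Set $\hat g_j=\sum_sc_s\tilde g_s$, where $c$ is the minimizer in (8).
> 2. Otherwise add $j$ to $S$, define $\tilde z_j$ by (6), and set $\hat g_j=\tilde g_j$.

Large coefficients cannot amplify errors unnoticed, because each substitute is checked directly against the teacher. The difficulty is to bound $|S|$. The functions $\tilde g_s$ carry errors that can leave $E_\delta$, so they lie in no known space of small dimension.

We therefore restrict the quadratic form (8) to the polynomial space and follow its determinant there. Just before neuron $j$ is retained, it is represented badly. Just afterwards it is represented well, because its inputs were already accurate. Each retained neuron thus divides the determinant by a definite factor.

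**Theorem 4 (One-pass selection).** *Assume (H1)–(H3). Let $q,\lambda>0$ satisfy $q+4\lambda<1$. Suppose that every hidden neuron satisfies $\mu_j\delta_j\le r_0$ and*

$$
\kappa\sum_i|A_{ji}|\,\mu_i\delta_i\le q\,\mu_j\delta_j .\tag{9}
$$

*Then Algorithm 1 gives $\|\hat g_j-g_j\|\le\mu_j\delta_j$ and $|c_{js}|\le\mu_j/\lambda$ for all $j,s$, and*

$$
|S|\le\dim E_{\lambda\delta_1}\cdot\frac{\log\big(1+G/(\lambda\delta_1)\big)}{\log\big((1-\lambda)/(q+3\lambda)\big)} .\tag{10}
$$

**Main theorem and size bound.** Under Assumption 3, condition (9) can be met for any $q$ by letting the tolerances grow with depth. The total growth is at most $e^{2T/q}$. We can therefore take $q$ to be a small negative power of $K$ while changing $\log(1/\delta_1)$ by only $o(K)$. The denominator of (10) then has order $\log K$.

**Theorem 5 (Depth-independent compression).** *Fix $\theta>0$. There are $C,\varepsilon_0>0$, depending only on $d,\sigma,B,T,\theta$, such that for $\varepsilon<\varepsilon_0$ every teacher satisfying Assumptions 1–3 has an $(\varepsilon,K^\theta)$-pruning of size at most*

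$$
C\,K^d\min\Big\{L,\ \frac K{\log K}\Big\}.
$$

*Moreover, every deleted neuron is uniformly within $\varepsilon$ of an affine combination of retained neurons from its own and earlier layers.*

The same algorithm applies when the total branch norm is unbounded but the path norm is bounded. An example is an unrolled contractive iteration that reads the input at each step.

**Theorem 6 (Arbitrary architectures).** *Suppose Assumptions 1 and 2 hold and $p_j\le P$ for all units. There are $C,\varepsilon_0>0$, depending only on $d,\sigma,B,P$, such that for $\varepsilon<\varepsilon_0$ the teacher has an $(\varepsilon,16P^2)$-pruning of size at most $CK^{d+1}$.*

## 5 The price of depth

At large depth, Theorem 5 keeps about $K/\log K$ times as many neurons as the dimension of the polynomial space. This factor is necessary.

**Theorem 7 (Lower bound).** *Let $\sigma=\tanh$, $B\ge1$ and $T>0$. There are $c=c(d)>0$ and $\varepsilon_0=\varepsilon_0(d,T)>0$ such that the following hold whenever $\varepsilon<\varepsilon_0$ and $1\le\Lambda\le\varepsilon^{-c}$.*

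*(a) For every $L\ge2$ there is a scalar-output teacher with at most $L$ layers, satisfying Assumptions 1–3, all of whose $(\varepsilon,\Lambda)$-prunings have size at least*

$$
c\,K^d\min\Big\{L,\ \frac{K}{\log(\Lambda K)}\Big\}.
$$

*(b) There is a scalar-output teacher with one neuron per layer, satisfying Assumptions 1–3, all of whose $(\varepsilon,\Lambda)$-prunings keep at least $cK^{d+1}/\log(\Lambda K)$ layers.*

*Both statements remain true if the pruning may also change the input weights.*

The teacher contains about $K^d$ parallel chains of neurons. At stage $r$, each chain acquires new complex singularities near a ring of radius $\varrho_r$ in each input coordinate. The angles of these singularities identify the chain, and the rings shrink as $r$ increases.

A combination of derivatives of order $O(K)$ at the origin can distinguish about $K$ angles on a ring. It can also suppress, by a power of $\Lambda K$, any ring whose radius is larger by a multiple of $\log(\Lambda K)/K$. A fixed annulus has room for about $K/\log(\Lambda K)$ such rings.

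Consequently each chain neuron is detected by a functional that almost annihilates every other neuron available to its successor. A pruning that keeps the successor must then keep that neuron. Starting from the output, every chain is forced in full.

Theorems 5 and 7 together give (1).

**Corollary 8 (Sharp size law).** *Let $\sigma=\tanh$, and fix $d$, $B\ge1$, $T>0$ and $\theta>0$. As $\varepsilon\to0$, uniformly in $L\ge2$, the worst-case minimal size of an $(\varepsilon,K^\theta)$-pruning under Assumptions 1–3 is $\Theta(K^d\min\{L,K/\log K\})$. When depth is unrestricted, the worst-case minimal numbers of neurons and of nonempty layers are both*

$$
\Theta\!\left(\frac{\log^{d+1}(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).
$$

The same holds for the logistic sigmoid with $B\ge2$, since it equals $(1+\tanh(z/2))/2$. Applying Theorem 7 with $T=\log P$ also shows that, for tanh and $P>1$, Theorem 6 is optimal up to a factor $\log K$.

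## 6 Discussion and outlook

For analytic residual networks of bounded norm, a polylogarithmic set of the original neurons can be rewired to compute the output and to reconstruct every other neuron. Its size is bounded independently of both width and depth. Unlimited depth raises the exponent of $\log(1/\varepsilon)$ from $d$ to $d+1$, up to the doubly logarithmic factor in Corollary 8.

The results are asymptotic, and we report no experiments. Our constants grow rapidly with $d$ and $T$. The pruned network may have connections that the teacher lacks, and it need not satisfy Assumption 3 with the same $T$. The lower bound uses both requirements in (4), so it does not apply to students whose neurons compute new functions.

Three questions remain open.

1. *Very large weights.* When $\Lambda$ is a power of $1/\varepsilon$, Theorem 7 gives only order $K^d$. We do not know whether such weights permit prunings of that size.
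2. *Entire activations.* The lower bound uses poles. The exact order for GELU may be smaller.
3. *Larger branches.* Branches scaled by $1/\sqrt L$ generally violate our norm assumptions. A compression theorem for them would have to use cancellation between layers.

## References

- R. Adams and J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.
- A. Bahri, H. Li, H. Li and Z. Chen. SHIFT-LLM: Distribution shift correction in depth-pruned LLMs. arXiv:2608.25068, 2026.
- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 2011.
- J. Chee et al. Model preserving compression for neural networks. NeurIPS, 2022. arXiv:2108.00065.
- L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.
- M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.
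- W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.*, 2022.
- M. El Halabi, S. Srinivas and S. Lacoste-Julien. Data-efficient structured pruning via submodular optimization. NeurIPS, 2022. arXiv:2203.04940.
- Y. Engel, S. Mannor and R. Meir. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*, 2004.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*, 1994.
- A. Gromov et al. The unreasonable ineffectiveness of the deeper layers. ICLR, 2025.
- X. Men et al. ShortGPT: Layers in large language models are more redundant than you expect. arXiv:2403.03853, 2024.
- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.*, 1996.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
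- T. Suzuki et al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. IJCAI, 2020.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.*, 2021.
- H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. ICLR, 2026. arXiv:2510.00504.
- H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- X. Zhang, J. Zou, K. He and J. Sun. Accelerating very deep convolutional networks for classification and detection. *IEEE TPAMI*, 2016.

## A Notations

**Multi-indices.** For $\nu\in\mathbb N_0^d$ we write $|\nu|=\sum_i\nu_i$. The norm $\|f\|_{C^d}$ is the largest supremum over $\Omega$ of a derivative of order at most $d$. The imaginary unit is $\mathrm i$. Constants denoted by $C$ may change from line to line.

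**Chebyshev expansions.** Let $\mathsf T_\nu$ be the tensor-product Chebyshev polynomials, and let $f_\nu$ be the coefficients of $f$ in this basis. Then $|f_\nu|\le2^d\sup_\Omega|f|$.

For $\gamma>1$, let $\mathcal E_\gamma$ be the closed filled ellipse with foci $\pm1$ and semi-axes $(\gamma\pm\gamma^{-1})/2$. On $\mathcal E_\gamma^d$ we have $|\mathsf T_\nu|\le\gamma^{|\nu|}$. If $f$ is holomorphic near $\mathcal E_\gamma^d$, then

$$
|f_\nu|\le2^d\gamma^{-|\nu|}\sup_{\mathcal E_\gamma^d}|f|,\tag{11}
$$

and the expansion converges to $f$ in the interior. This is Theorem 8.1 of Trefethen (2013), applied in each variable. Markov's inequality gives $\|\mathsf T_\nu\|_{C^d}\le(1+|\nu|)^{2d}$.

**Sobolev space.** Since $d>d/2$, the real Sobolev space $H^d(\Omega)$ embeds continuously in $C(\Omega)$, and multiplication is a bounded bilinear map on it (Adams and Fournier, 2003, Chapter 4).

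## B Formal theory of the upper bound

### B.1 A common Hilbert space

In this subsection Assumptions 1 and 2 hold and $p_j\le P$. Constants depend only on $d,\sigma,B,P$. We may take $B,M>0$.

**Lemma 9 (Uniform analyticity).** *Let $\rho=\min\{1,\ \rho_\sigma/(4BP),\ 1/(4MBP^2)\}$. For every hidden neuron, $z_j$ and $h_j$ are holomorphic near the tube $\|\operatorname{Im}x\|_\infty\le\rho$. On this tube,*

$$
|z_j(x)-z_j(\operatorname{Re}x)|\le2B\rho\,p_j .
$$

*On the part of the tube where $\|\operatorname{Re}x\|_\infty\le2$, both $z_j-z_j(0)$ and $g_j$ are bounded by $C$.*

*Proof.* We use induction on $j$. For $i<j$, the segment from the real number $z_i(\operatorname{Re}x)$ to $z_i(x)$ has imaginary part at most $2B\rho P\le\rho_\sigma/2$ in modulus. Hence $h_i$ is holomorphic near the tube. On that segment, $|\sigma'|\le1+2MB\rho P\le1+1/(2P)$. By (5),

$$
|z_j(x)-z_j(\operatorname{Re}x)|\le B\rho+\Big(1+\frac1{2P}\Big)2B\rho\,(p_j-1)\le2B\rho\,p_j .
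$$

For real $x$, the Lipschitz bound on $\sigma$ and the same recursion give $|z_j(x)-z_j(0)|\le Bp_j\|x\|_\infty$. The last assertion follows from these two estimates and the bounds on $\sigma'$. ∎

**Lemma 10 (Choice of norm).** *There is a Hilbert norm on $H^d(\Omega)$ satisfying (H1)–(H3).*

*Proof.* For $0<t\le1$ put

$$
\|f\|^2=C_t\sum_{|\nu|\le d}t^{2|\nu|}\|\partial^\nu f\|_{L^2(\Omega)}^2,
$$

with $C_t$ large enough for (H1). In Leibniz's rule for $\varphi f$, each term that differentiates $\varphi$ gains at least one factor $t$. Therefore

$$
\|\varphi f\|\le\big(\sup_\Omega|\varphi|+C(d)\,t\,\|\varphi\|_{C^d}\big)\|f\| .\tag{12}
$$

Let $\varphi_r=\sigma^{(r)}(z_j)/r!$ for $r\ge1$. By Lemma 9 and Cauchy's estimates, the derivatives of $z_j$ of orders $1$ to $d$ are bounded on $\Omega$. By Assumption 1 and Cauchy's estimates, $|\sigma^{(r)}|\le r!\,C^r$ on $\mathbb R$. The chain rule then gives $\|\varphi_r\|_{C^d}\le C^r$. Also $\sup_\Omega|\varphi_1|\le1$.

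Using (12), fix $t$ so small that $\|\varphi_1e\|\le(1+1/(4P))\|e\|$ for all $e$. For this $t$, boundedness of multiplication gives $\|e^r\|\le(C\|e\|)^r$. For small $\|e\|$, the Taylor series $\sigma(z_j+e)-\sigma(z_j)=\sum_{r\ge1}\varphi_re^r$ therefore converges in norm, and

$$
\|\sigma(z_j+e)-\sigma(z_j)\|\le\Big(1+\frac1{4P}\Big)\|e\|+C\|e\|^2 .
$$

This proves (H2) for a sufficiently small $r_0$.

The set $\mathcal E_{1+\rho}^d$ lies in the bounded region of Lemma 9. By (11) and Markov's inequality, $\|g_j\|\le G$ for a constant $G$. By the same estimates, truncating the Chebyshev expansion of $g_j$ at total degree $k$ has error at most $Ce^{-k/C}$ in our norm. Taking $k=O(\log(1/\delta))$ proves (H3). ∎

### B.2 Proof of Theorem 4

**Errors and coefficients.** We use induction on $j$. If $j$ is deleted, both bounds follow from $|g_j|_{S,\delta_j}\le\mu_j$ and (8). If $j$ is retained, (7) and (9) give $\|\tilde z_j-z_j\|\le q\mu_j\delta_j/\kappa\le r_0$. Then (H2) gives the stronger bound

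$$
\|\tilde g_j-g_j\|\le q\,\mu_j\delta_j .\tag{13}
$$

In this case the only nonzero coefficient is $c_{jj}=1\le\mu_j/\lambda$.

**Size.** Let $S_j$ be the retained set after step $j$. Write $|\cdot|_j=|\cdot|_{S_j,\delta_j}$ and $|\cdot|_0=\|\cdot\|/\delta_1$. These are Hilbert norms, since (8) minimizes a positive definite quadratic form in $(f,c)$ over $c$. They are nonincreasing in $j$, because $S_j$ and $\delta_j$ are nondecreasing.

Let $E=E_{\lambda\delta_1}$, and let $\Pi$ be the orthogonal projection onto $E$. On $E$ define the positive definite forms

$$
Q_j(f)=|f|_j^2+\lambda^2\|f\|^2/G^2 .
$$

They satisfy $Q_0\succeq Q_1\succeq\dots\succeq Q_n$.

Suppose $j$ is retained, and put $f=\Pi g_j/\mu_j$. Then $\|f\|\le G$. By (H3), $|f-g_j/\mu_j|_i\le\lambda$ for every $i$. The deletion test failed, so

$$
|g_j|_{j-1}\ge|g_j|_{S_{j-1},\delta_j}>\mu_j .
$$

It follows that $Q_{j-1}(f)\ge(1-\lambda)^2$.

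After step $j$, we may take $c$ in (8) to be the $j$-th unit vector. By (13), this gives $|g_j|_j\le q\mu_j+\lambda\le(q+\lambda)\mu_j$. Hence $|f|_j\le q+2\lambda$ and $Q_j(f)\le(q+3\lambda)^2$.

All eigenvalues of $Q_j$ relative to $Q_{j-1}$ lie in $(0,1]$, and the smallest is at most $Q_j(f)/Q_{j-1}(f)$. Thus, for each retained $j$,

$$
\frac{\det Q_j}{\det Q_{j-1}}\le\Big(\frac{q+3\lambda}{1-\lambda}\Big)^2 .
$$

At all other steps this ratio is at most $1$.

Finally, $Q_0=(\delta_1^{-2}+\lambda^2/G^2)\|\cdot\|^2$ and $Q_n\succeq(\lambda^2/G^2)\|\cdot\|^2$. Consequently

$$
\Big(\frac{1-\lambda}{q+3\lambda}\Big)^{2|S|}\le\frac{\det Q_0}{\det Q_n}\le\Big(1+\frac G{\lambda\delta_1}\Big)^{2\dim E}.
$$

Taking logarithms proves (10). ∎

### B.3 Proof of Theorem 5

We may assume $\theta\le1$. Throughout, $\varepsilon$ is sufficiently small, and we use $\kappa\le2$.

**The bound $CK^{d+1}/\log K$, for any $L$.** Take $q=\lambda=K^{-\theta/2}$, $\mu_j=1$ and $\delta_j=\delta^{(\ell(j))}$, where

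$$
\delta^{(\ell)}=\frac{\varepsilon\,e^{-2T/q}}{1+T}\prod_{\ell'<\ell}\Big(1+\frac{2\tau_{\ell'}}q\Big)\le\frac\varepsilon{1+T}.
$$

Telescoping gives $2\sum_{\ell'<\ell}\tau_{\ell'}\delta^{(\ell')}=q(\delta^{(\ell)}-\delta^{(1)})$. Hence (9) holds, and Theorem 4 applies.

Every substitute has error at most $\varepsilon/(1+T)$. By (7) and (H1), all preactivation and output errors are at most $\varepsilon$. Also $|\tilde A_{js}|\le T/\lambda\le K^\theta$.

We have $\log(1/(\lambda\delta_1))=K+O(\sqrt K)$. The denominator in (10) is at least $\log(K^{\theta/2}/8)$. Thus $|S|\le CK^{d+1}/\log K$.

**The bound $CLK^d$, for $L\le K/\log K$.** Here we use the maximum-volume selection of Wang, Wang and Ziyin (2026). Let $\delta=\varepsilon^{d+3}$ and $D=\dim E_\delta\le CK^d$. Let $\Pi$ be the orthogonal projection onto $E_\delta$.

In each layer, consider the subsets of the vectors $\Pi g_i$ that form a basis of their span, and retain one of maximal volume. It has at most $D$ elements. By Cramer's rule, every neuron of the layer satisfies $\Pi g_i=\sum_sc_{is}\Pi g_s$ with $|c_{is}|\le1$. Use these coefficients for the substitutes. Then $|S|\le LD$ and $|\tilde A_{js}|\le T\le K^\theta$.

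Let $e_\ell$ be the largest value of $\|\tilde z_j-z_j\|$ over the retained units of layer $\ell$, or zero if there are none. If $e_\ell\le r_0$, then (H2) and (H3) show that every hidden neuron of that layer satisfies

$$
\|\hat g_i-g_i\|\le2De_\ell+(D+1)\delta\le2D(e_\ell+\delta).
$$

By (7), $e_\ell\le\sum_{\ell'<\ell}2D\tau_{\ell'}(e_{\ell'}+\delta)$ as long as the earlier errors are at most $r_0$. Induction on $\ell\le L+1$ now gives

$$
e_\ell+\delta\le\delta\prod_{\ell'<\ell}(1+2D\tau_{\ell'})\le\delta K^{(d+1)L}\le\delta e^{(d+1)K}=\varepsilon^2 .
$$

In particular, the condition $e_\ell\le r_0$ persists. The substitutes have error at most $2D\varepsilon^2\le\varepsilon$. ∎

### B.4 Proof of Theorem 6

Take $\mu_j=p_j$, $\delta_j=\varepsilon/P$, $q=1-1/(2P)$ and $\lambda=1/(16P)$. By (5),

$$
\kappa\sum_i|A_{ji}|p_i=\kappa(p_j-1)\le\Big(1+\frac1{2P}\Big)\Big(1-\frac1P\Big)p_j\le q\,p_j .
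$$

Thus Theorem 4 applies for $\varepsilon\le r_0$. By (7), the errors are at most $(p_j-1)\varepsilon/P\le\varepsilon$, and the weights are at most $(p_j-1)/\lambda\le16P^2$. The denominator in (10) is at least $\log(1+1/(4P))$, so $|S|\le CK^{d+1}$. ∎

## C Formal theory of the lower bound

In this appendix $\sigma=\tanh$ and $\varepsilon$ is sufficiently small. The constants $C$, and those implicit in $O(\cdot)$, depend only on $d$. In particular, they do not depend on the constant $c_1$ introduced next.

### C.1 The teacher

Put $m=4d+4$. For a constant $c_1=c_1(d)\in(0,1)$ to be fixed at the end, set

$$
k=\lfloor c_1K\rfloor,\qquad \eta=\frac1{\Lambda k^{d+2}},\qquad \vartheta=\eta^{-m/k},\qquad R=\min\Big\{L-1,\ \Big\lfloor\frac{\log(5/4)}{\log\vartheta}\Big\rfloor\Big\}.
$$

If the constant $c$ in Theorem 7 is small enough relative to $c_1$, then $\Lambda\le\varepsilon^{-c}$ implies $\vartheta\le5/4$. It follows that

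$$
1\le R\le k,\qquad \vartheta^R\le5/4,\qquad \eta^m\ge(4/5)^k,\qquad k\eta\le\eta^{1/2}.\tag{14}
$$

**Rings.** For $1\le r\le R+1$ and $a\in\mathbb Z/k\mathbb Z$, define

$$
\varrho_r=2\vartheta^{R+1-r}\in[2,5/2],\qquad \zeta_{r,a}=\varrho_r\,e^{2\pi\mathrm ia/k}.
$$

Distinct nodes $\zeta_{r,a}$ are at least $1/k$ apart. The open discs $\Delta_{r,a}$ of radius $\eta$ around them therefore have disjoint closures.

**Pole neurons.** Let $I$ be the set of integers in $[k/6,k/3]$. Then $|I|\ge k/7$, and $I$ is disjoint from $-I$ modulo $k$. For $r\le R$, $a\in I$ and $\zeta=\zeta_{r,a}$, we have $\operatorname{Im}\zeta\in[\sqrt3,5/2]$. Define a function of one variable by

$$
u_{r,a}(x)=\tanh\big(w_{r,a}(x-\operatorname{Re}\zeta)\big),\qquad w_{r,a}=\frac{\pi}{2\operatorname{Im}\zeta}\in[1/2,1].
$$

Its poles are the points $\operatorname{Re}\zeta+\mathrm i(2j+1)\operatorname{Im}\zeta$ with $j\in\mathbb Z$. They are simple, with residue $1/w_{r,a}$. Only $\zeta$ and $\bar\zeta=\zeta_{r,-a}$ lie in $|x|\le5$. Since $\zeta$ ranges over a fixed compact set,

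$$
|u_{r,a}(x)|\le\frac C{\operatorname{dist}(x,\{\zeta,\bar\zeta\})}\qquad(|x|\le4).\tag{15}
$$

**Chain neurons.** Fix a real $b_*$ with $\tanh^{(2d)}(b_*)\ne0$. For $\alpha\in I^d$, set $y_{0,\alpha}=0$ and

$$
y_{r,\alpha}(x)=\tanh\Big(b_*+\eta^2y_{r-1,\alpha}(x)+\eta^2\sum_{i=1}^du_{r,\alpha_i}(x_i)\Big)\qquad(1\le r\le R).
$$

The output is $F=\eta^2\sum_\alpha y_{R,\alpha}$.

The hidden neurons are the functions $u_{r,a}(x_i)$ and $y_{r,\alpha}$, and we call $r$ their *stage*. Their number satisfies $n\le k^{d+2}$, so

$$
n\Lambda\le1/\eta .\tag{16}
$$

For part (a) of Theorem 7, put $u_{r,a}(x_i)$ in layer $r$ and $y_{r,\alpha}$ in layer $r+1$. This uses $R+1\le L$ layers. For part (b), omit $L-1$ from the definition of $R$ and give each neuron its own layer. Order the neurons by stage, with pole neurons first within each stage.

In both arrangements, all neurons in layers before that of $y_{r,\alpha}$ have stage at most $r$. Also $\|w_j\|_1\le1$ and $\sum_\ell\tau_\ell\le n\eta^2\le\eta\le T$. Thus Assumptions 1–3 hold.

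**Domains of holomorphy.** Let

$$
U_{r,a}=\{|x|\le4\}\setminus\bigcup_{1\le t\le r}(\Delta_{t,a}\cup\Delta_{t,-a}).
$$

We claim that

$$
y_{r,\alpha}\text{ is holomorphic near }\prod_iU_{r,\alpha_i},\text{ and }|y_{r,\alpha}|\le1\text{ on this set.}\tag{17}
$$

Indeed, by induction and (15), its preactivation differs from $b_*$ by $O(\eta)$ on this set. The claim follows because $\tanh$ is holomorphic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/4$. In particular, every hidden neuron is holomorphic and bounded by $C$ on the polydisc $\|x\|_\infty\le3/2$.

### C.2 A kernel that selects one pole

Fix $r\le R$ and $a\in I$. With $\xi=\zeta_{r,a}/x$, define

$$
\omega_{r,a}(x)=\xi^k\cdot\frac{1-\xi^k}k\cdot\Big(\frac1k\sum_{j=0}^{k-1}\xi^j\Big)^{2m}\cdot\big(1-\eta^m\xi^k\big)^{2m(2m+3)} .\tag{18}
$$

The first factor suppresses the outer rings. The second cancels the simple pole of $u_{r,a}$. The third suppresses the other nodes of ring $r$, and the fourth suppresses ring $r+1$.

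**Lemma 11 (Kernel bounds).** *The function $\omega=\omega_{r,a}$ has the following properties.*

1. *$|\omega|\le C\eta^m$ on the circle $|x|=4$ and on every closed disc $\overline{\Delta}_{t,a'}$ with $t\le r+1$ and $(t,a')\ne(r,a)$.*
2. *$|\omega|\le C\eta$ on $\overline\Delta_{r,a}$. Moreover, $\omega(\zeta_{r,a})=0$ and $|\omega'(\zeta_{r,a})|\ge1/5$.*
3. *$|\omega|\le e^{Ck}$ on the circle $|x|=1/5$.*

*Proof.* On $\overline\Delta_{t,a'}$ we have

$$
\xi^k=(\varrho_r/\varrho_t)^k\,(1+O(k\eta))=\eta^{m(r-t)}(1+O(k\eta)).\tag{19}
$$

If $t<r$, then $|\xi^k|\le2\eta^m$. In particular $|\xi|<1$, so the other factors of (18) are bounded. The same holds on $|x|=4$, where $|\xi|\le5/8\le1/\vartheta$.

If $t=r$ and $a'\ne a$, then $|1-\xi|=|x-\zeta_{r,a}|/|x|\ge1/(6k)$. By (14) and (19),

$$
\Big|\frac1k\sum_{j=0}^{k-1}\xi^j\Big|=\frac{|1-\xi^k|}{k|1-\xi|}\le Ck\eta\le C\eta^{1/2}.
$$

The third factor is therefore $O(\eta^m)$, and the others are bounded.

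If $t=r+1$, the product of the first three factors is $O(\eta^{-m(2m+2)})$. By (19), $|1-\eta^m\xi^k|\le C\eta^{1/2}$, so the fourth factor is $O(\eta^{m(2m+3)})$. This proves statement 1.

On $\overline\Delta_{r,a}$, the second factor is $O(\eta)$ and the others are bounded. At the center $\xi=1$. Hence $\omega$ vanishes there, with derivative $(1-\eta^m)^{2m(2m+3)}/\zeta_{r,a}$. This proves statement 2.

Statement 3 follows from (18) and $|\xi|\le25/2$. ∎

### C.3 A functional that selects one neuron

Fix $r\le R$ and $\alpha\in I^d$. Define

$$
\mathcal Lf=\frac1{(2\pi\mathrm i)^d}\oint_{|x_1|=1/5}\!\cdots\oint_{|x_d|=1/5}f(x)\prod_{i=1}^d\omega_{r,\alpha_i}(x_i)\,dx_1\cdots dx_d .
$$

Each kernel is a polynomial in $1/x_i$ whose terms have degree at least $k\ge3$. Thus $\mathcal L$ annihilates affine functions. It also annihilates every function that is independent of one of the variables.

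**Lemma 12 (Separation).** *We have $|\mathcal Ly_{r,\alpha}|\ge\eta^{4d}/C$. Every hidden neuron $h$ of stage at most $r+1$, other than $y_{r,\alpha}$ and $y_{r+1,\alpha}$, satisfies $|\mathcal Lh|\le C\eta^m$.*

*Proof.* First let $h$ be a pole neuron. If $d\ge2$, then $\mathcal Lh=0$. If $d=1$, move the contour to $|x|=4$. By (15) and Lemma 11, the new integral is $O(\eta^m)$. Each of the two residues crossed is either zero or $O(\eta^m)$.

Next let $h=y_{t,\alpha'}$ with $t\le r+1$. By (17), we may deform the $i$-th contour to $\partial U_{t,\alpha_i'}$, one variable at a time. This boundary consists of $|x|=4$ and at most $2k$ circles of radius $\eta$, so its length is bounded.

Call $\partial\Delta_{r,\alpha_i}$ the target circle. By Lemma 11, the integral of $|\omega_{r,\alpha_i}|$ is $O(\eta^2)$ over the target circle and $O(\eta^m)$ over the rest of the boundary. The target circle is part of the boundary exactly when $t\ge r$ and $\alpha_i'=\alpha_i$. Unless $h$ is $y_{r,\alpha}$ or $y_{r+1,\alpha}$, it is missing in some coordinate. Since $|h|\le1$ on the contours, this gives $|\mathcal Lh|\le C\eta^m$.

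For $h=y_{r,\alpha}$, the same estimates give

$$
\mathcal Ly_{r,\alpha}=\frac{(-1)^d}{(2\pi\mathrm i)^d}\int_\Gamma y_{r,\alpha}\prod_i\omega_{r,\alpha_i}\,dx+O(\eta^m),\qquad \Gamma=\prod_i\partial\Delta_{r,\alpha_i},
$$

where each circle is positively oriented.

Write $u_i=u_{r,\alpha_i}(x_i)$ and $v=b_*+\eta^2y_{r-1,\alpha}$. By (17), $v$ is holomorphic near the closed polydisc $\prod_i\overline\Delta_{r,\alpha_i}$, and $|v-b_*|\le\eta^2$ there. On $\Gamma$ we have $\eta^2\sum_iu_i=O(\eta)$. Taylor's formula gives

$$
y_{r,\alpha}=\sum_{j=0}^{2d}\frac{\tanh^{(j)}(v)}{j!}\,\eta^{2j}\Big(\sum_iu_i\Big)^j+O(\eta^{2d+1}).
$$

The remainder contributes $O(\eta^{2d+1}\eta^{2d})=O(\eta^{4d+1})$ to the integral.

Expand the powers of $\sum_iu_i$. The product $\omega_{r,\alpha_i}u_i$ is holomorphic in the $i$-th disc. Hence any term in which some $u_i$ has exponent $0$ or $1$ integrates to zero. The only term left is

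$$
2^{-d}\eta^{4d}\tanh^{(2d)}(v)\prod_iu_i^2 .
$$

Each $\omega_{r,\alpha_i}u_i^2$ has a simple pole at the center of its disc. Its residue is $\omega_{r,\alpha_i}'(\zeta_{r,\alpha_i})/w_{r,\alpha_i}^2$, which has modulus at least $1/5$. Also $\tanh^{(2d)}(v)=\tanh^{(2d)}(b_*)+O(\eta^2)$. By Cauchy's formula, this term contributes at least $\eta^{4d}/C$ in modulus. It dominates both error terms. ∎

### C.4 Proof of Theorem 7

Consider any $(\varepsilon,\Lambda)$-pruning. The *successor* of $y_{r,\alpha}$ is $y_{r+1,\alpha}$ if $r<R$, and the output unit if $r=R$. Suppose that the successor $j$ is present in the pruning but $y_{r,\alpha}$ is not. We derive a contradiction.

Write $\tilde z_j=\psi+\sum_{i\in S}\tilde A_{ji}\tilde h_i$, where $\psi$ is affine and $\tilde h_i=\tanh\tilde z_i$. Using the teacher's neurons, define

$$
f=z_j-\psi-\sum_{i\in S}\tilde A_{ji}h_i .
$$

**The functional is large on $f$.** The neuron $y_{r,\alpha}$ occurs in $f$ with coefficient $\eta^2$. Every other neuron that occurs has stage at most $r+1$ and differs from $y_{r+1,\alpha}$. The absolute values of their coefficients sum to at most $n\eta^2+n\Lambda\le2/\eta$. Lemma 12 and $m=4d+4$ give

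$$
|\mathcal Lf|\ge\eta^{4d+2}/C-C\eta^{4d+3}\ge\eta^{4d+2}/(2C).\tag{20}
$$

**The functional is small on $f$.** On $\Omega$,

$$
f=(z_j-\tilde z_j)+\sum_{i\in S}\tilde A_{ji}(\tilde h_i-h_i).
$$

By (4) and (16), $|f|\le2\varepsilon/\eta$ on $\Omega$.

On the polydisc $\|x\|_\infty\le3/2$ we have $|f+\psi|\le C/\eta$. Hence the affine function $\psi$ is $O(1/\eta)$ on $\Omega$, and therefore also on the polydisc. Thus $|f|\le C/\eta$ on the polydisc, which contains $\mathcal E_2^d$. The two coefficient bounds of Appendix A now give

$$
|f_\nu|\le C\eta^{-1}\min\{\varepsilon,2^{-|\nu|}\}\le C\eta^{-1}\sqrt\varepsilon\;2^{-|\nu|/2}.
$$

The disc $|x|\le1/5$ lies in $\mathcal E_{5/4}$, and $5/4<\sqrt2$. Summing the Chebyshev series therefore gives $|f|\le C\sqrt\varepsilon/\eta$ on the contour defining $\mathcal L$. By statement 3 of Lemma 11,

$$
|\mathcal Lf|\le e^{Ck}\sqrt\varepsilon/\eta .\tag{21}
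$$

**Conclusion.** By (14), $\eta^{4d+3}\ge\eta^m\ge(4/5)^k$. Combining (20) and (21) gives $\sqrt\varepsilon\ge e^{-C_0k}$, where $C_0$ depends only on $d$. Fix $c_1<1/(2C_0)$. Since $\sqrt\varepsilon=e^{-K/2}$ and $k\le c_1K$, this is a contradiction.

The output unit is always present. By downward induction on $r$, the pruning therefore contains all $R|I|^d$ chain neurons. We have $|I|\ge k/7$ and

$$
\log\vartheta=\frac{m\log(1/\eta)}k\le\frac{m(d+2)\log(\Lambda K)}k .
$$

Together with $R\ge1$ and $L\ge2$, these bounds give

$$
R|I|^d\ge c\,K^d\min\Big\{L,\ \frac K{\log(\Lambda K)}\Big\}
$$

for a sufficiently small $c=c(d)$. This proves (a). In the arrangement for (b), the cap $L$ is absent and each chain neuron occupies its own layer, which proves (b). The affine function $\psi$ was arbitrary, so the argument also covers changed input weights. ∎
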